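# Second-order complexity of Proximal augmented Lagrangian with a moderate penalty: a sharp threshold for random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Wright analyzed the Proximal augmented Lagrangian method with a proximal coefficient of order $\epsilon^\eta$ and a penalty of order $\epsilon^{-\eta}$. Their bound of $\mathcal O(\epsilon^{\eta-2})$ outer iterations covers second-order points only when $\eta\ge1$. We study the remaining range $0\le\eta<1$, assuming a compact level set, a constraint Jacobian of full rank, and Lipschitz Hessians.

Random initialization is not enough. For any fixed proximal coefficient there is a $C^\infty$ problem in six variables on which, from an open set of starting points, every limit point of the exact method is a strict saddle. We therefore add to the $k$th subproblem a random linear term of size $\nu_k$, where $\{\nu_k\}$ is nonincreasing with a small sum of squares. With accurate subproblem solutions, a second-order limit point is obtained almost surely on every problem if and only if $\sum_k\ln^{-2}(1/\nu_k)=\infty$.

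In a sufficiently large fixed dimension, and for $\nu_1\le\epsilon^5$, the partial sums of this series determine the worst-case outer iteration complexity. For $\nu_k=\epsilon^5/k$ it is $\Theta(\epsilon^{\eta-4}\ln^2(1/\epsilon))$ with local subproblem solutions and $\Theta(\epsilon^{2\eta-4}\ln^2(1/\epsilon))$ with global ones.

## 1 Introduction

Augmented Lagrangian (AL) methods can enforce equality constraints without a large penalty parameter. We ask whether this advantage survives when saddle points must be avoided. The problem is
$$\min\ f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$
with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Its augmented Lagrangian is $\mathcal L_\rho(x,\lambda)=f(x)+\lambda^Tc(x)+\frac\rho2\|c(x)\|^2$. We use the notion of approximate optimality in Xie and Wright [22].

**Definition 1 ($\epsilon$-2o).** A pair $(x,\lambda)$ is $\epsilon$-2o if
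$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad\|c(x)\|\le\epsilon,\tag{2a}$$
$$d^T\nabla^2_{xx}\mathcal L_0(x,\lambda)d\ge-\epsilon\|d\|^2\quad\text{whenever }\nabla c(x)^Td=0.\tag{2b}$$
A point $x$ is $\epsilon$-2o if it belongs to such a pair.

For $\epsilon=0$ we speak of a *second-order point*. A KKT point that is not a second-order point is a *strict saddle*.

Algorithm 1 is the proximal method of multipliers [19] with a linear term, which we call a *tilt*, added to each subproblem. Setting all tilts to zero gives the framework of [22] with exact stationarity in the subproblems.

> **Algorithm 1** Proximal AL with tilts
>
> 0. Choose $x_0$, $\lambda_0$, $\rho>0$, $\beta>0$ and radii $\nu_1\ge\nu_2\ge\dots\ge0$. Set $k=0$.
> 1. Choose $\xi_{k+1}$ with $\|\xi_{k+1}\|\le\nu_{k+1}$.
> 2. Compute an approximate minimizer $x_{k+1}$ of
> $$\phi_k(x)=\mathcal L_\rho(x,\lambda_k)+\tfrac\beta2\|x-x_k\|^2-\xi_{k+1}^T(x-x_k).\tag{3}$$
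> 3. Set $\lambda_{k+1}=\lambda_k+\rho c(x_{k+1})$, increase $k$, and go to Step 1.

The tilts are *random* if they are independent and $\xi_k$ is uniform in the ball of radius $\nu_k$. A *local solver* is any measurable rule, depending only on the past and on $\xi_{k+1}$, that delivers
$$\|\nabla\phi_k(x_{k+1})\|\le\nu_{k+1}^2,\qquad\nabla^2\phi_k(x_{k+1})\succeq-\tfrac\beta4I,\qquad\phi_k(x_{k+1})\le\phi_k(x_k).\tag{4}$$
The first tolerance prevents the solver from cancelling the tilt. A *global solver* is one that returns a global minimizer of $\phi_k$.

### 1.1 Complexity measures

We count outer iterations only. Let $\widetilde T_\epsilon$ be the first $k\ge1$ for which $x_k$ is $\epsilon$-2o. Our bounds are simplest when iterations are weighted according to the size of the tilt:
$$\ell_k=\ln(1/\nu_k),\qquad\Gamma(N)=\sum_{k=1}^N\ell_k^{-2},\qquad N\in\mathbb N\cup\{\infty\}.\tag{5}$$
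An iteration with $\nu_k=0$ has weight zero. For a class of problems, starting points and solvers, $N_\epsilon$ denotes the least $N$ such that $\Pr(\widetilde T_\epsilon\le N)\ge\frac12$ throughout the class. It is infinite if no such $N$ exists.

### 1.2 Related work

**AL for nonconvex optimization.** With $\beta=\epsilon^\eta/2$ and $\rho$ of order $\epsilon^{-\eta}$, Xie and Wright [22] obtain (2a) in $\mathcal O(\epsilon^{\eta-2})$ outer iterations for all $\eta\in[0,2]$. They obtain (2b) only for $\eta\ge1$, since the proximal term conceals negative curvature of size up to $\beta$. He, Lu and Pong [11] improve the inner iteration bounds, again with penalties that may reach order $1/\epsilon$. The fixed-penalty method of Liu et al. [15] has first-order guarantees. Methods that exploit negative curvature directly, through Fletcher's merit function [9] or cubic models [7], need $\mathcal O(\epsilon^{-3})$ iterations. We know of no second-order complexity result for Proximal AL with $\eta<1$.

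**Random initialization.** Stable manifold arguments show that many methods almost never *converge* to a strict saddle [14]. Hong, Razaviyayn and Lee [12] apply this technique to primal-dual methods with linear constraints. Du et al. [8] show that gradient descent can nevertheless be delayed for a time exponential in the dimension. In our examples the dimension is fixed and the delay is infinite. The iterates do not converge, so the stable manifold argument does not apply.

**Random perturbations.** Pemantle [18] proves nonconvergence to unstable points under persistent noise. For perturbed gradient descent, Jin et al. [13] obtain curvature tolerance $\epsilon$ in $\mathcal O(\epsilon^{-4})$ iterations, times the fourth power of a logarithm. Davis, Díaz and Drusvyatskiy [6] extend this approach to proximal methods. These works give sufficient amounts of noise. We identify the necessary and sufficient rate of decay, with constants that, unlike those of [13], are not logarithmic in the dimension.

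**Sources of the techniques.** Lemma 1 adapts the Lyapunov argument of [22], and Lemma 3 uses the coupling idea of [13]. The examples draw on spiralling gradient trajectories [1, 17], Whitney's function that is nonconstant on an arc of critical points [21], and interpolation of prescribed iterates [5]. Their mechanism is related to delayed loss of stability [16], whose sensitivity to exponentially small noise is studied in [3, 4], and to attracting heteroclinic cycles [10].

### 1.3 Contributions

The upper bounds hold under Assumptions 1 and 2 below. These ask for a compact level set, full rank, Lipschitz Hessians, a suitable starting point, small square-summable radii, and a large constant value of $\rho\beta$. The examples need only one linear constraint.

1. Without tilts, all limit points can be strict saddles for every start in a prescribed bounded set. This happens on a $C^\infty$ problem with strongly convex subproblems (Theorem 2).
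2. Random tilts yield a second-order limit point almost surely on every problem exactly when $\Gamma(\infty)=\infty$ (Corollary 1). Thus radii proportional to $e^{-\sqrt k}$ suffice, and radii proportional to $e^{-k^{0.51}}$ do not.
3. For $\nu_1\le\epsilon^5$ we prove matching bounds on the weighted iteration count (Theorems 1 and 3). Table 1 lists the consequences. The hard problems depend on $\epsilon$ and on the radii, but their dimension, diameter and smoothness constants do not.

**Table 1.** Worst-case complexity $N_\epsilon$ as $\epsilon\to0$, for $\beta=\epsilon^\eta/2$ and $0\le\eta<1$, in the setting of Corollary 2.

| Radii $\nu_k$ | Local solvers | Global solvers |
|---|---|---|
| $\epsilon^5/k$ | $\Theta(\epsilon^{\eta-4}\ln^2\frac1\epsilon)$ | $\Theta(\epsilon^{2\eta-4}\ln^2\frac1\epsilon)$ |
| $\epsilon^5e^{-k^a}$, $0<a<\frac12$ | $\Theta(\epsilon^{(\eta-4)/(1-2a)})$ | $\Theta(\epsilon^{(2\eta-4)/(1-2a)})$ |
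| $\epsilon^5e^{-\sqrt k}$ | $\exp\Theta(\epsilon^{\eta-4})$ | $\exp\Theta(\epsilon^{2\eta-4})$ |
| $\epsilon^5e^{-k^a}$ with $a>\frac12$, or $0$ | $\infty$ | $\infty$ |

As $\eta\uparrow1$, the exponents in the first row tend to $-3$ and $-2$, whereas [22] gives $\mathcal O(\epsilon^{-1})$ at $\eta=1$.

The weights in (5) have a simple explanation. Under curvature $-\epsilon$, a tilt of size $\nu_k$ needs about $\beta\ell_k/\epsilon$ iterations to become visible. In that time, steps of length $\epsilon^2/(\beta\ell_k)$ cover a distance $\epsilon$. Over this distance a Lipschitz Hessian can stabilize the unstable direction and destabilize another one. The exchange can go on as long as the squared step lengths have a bounded sum.

### 1.4 Organization

Section 2 states the assumptions. Section 3 proves the upper bound, and Section 4 constructs the examples. Section 5 combines them to determine which radii work, and Section 6 concludes. One routine estimate is left to the Appendix.

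## 2 Preliminaries

**Notation.** Norms are Euclidean norms and the induced operator norms, and $\nabla c(x)$ is $n\times m$. We write $\Delta x_k=x_k-x_{k-1}$, and likewise for other sequences. By (4) and Step 3, for $k\ge1$,
$$\nabla f(x_k)+\nabla c(x_k)\lambda_k+\beta\Delta x_k=r_k,\qquad\|r_k-\xi_k\|\le\nu_k^2.\tag{6}$$
We always have $\nu_k\le\frac14$, so $\|r_k\|\le2\nu_k$ and $\ell_k>1$. To treat both kinds of solver together, put
$$P=1/\beta\ \text{ for local solvers},\qquad P=1\ \text{ for global solvers}.$$

**Assumptions.** The first assumption collects the conditions that we take from [22].

**Assumption 1.** There are $\rho_0\ge0$, $\alpha\in\mathbb R$, $L\ge1$ and $\sigma\in(0,1]$ with the following properties.

(i) We have $f+\frac{\rho_0}2\|c\|^2\ge\alpha-L$ everywhere, and $\mathcal S=\{x:f(x)+\frac{\rho_0}2\|c(x)\|^2\le\alpha\}$ has diameter at most $L$.

(ii) On the convex hull of $\mathcal S$, the first and second derivatives of $f$ and $c$ are bounded by $L$, and the second derivatives are $L$-Lipschitz.

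(iii) $\|\nabla c(x)\lambda\|\ge\sigma\|\lambda\|$ for all $x\in\mathcal S$ and $\lambda\in\mathbb R^m$.

**Assumption 2.** The parameters satisfy $0<\beta\le1$, $\rho\beta=\kappa^2$ and $\sum_k\nu_k^2\le\beta^2/16$. The constant $\kappa\ge1$ is sufficiently large in terms of $\rho_0$, $L$ and $\sigma$. The starting pair satisfies $\|\lambda_0\|\le L$ and $\mathcal L_\rho(x_0,\lambda_0)\le\alpha-1$.

The proofs of Lemmas 1 and 2 specify how large $\kappa$ must be. For $\beta=\epsilon^\eta/2$, the penalty agrees with that of [22] up to a constant factor.

## 3 Outer iteration complexity with random tilts

Assumptions 1 and 2 hold throughout this section. Constants may depend on $n$, $\rho_0$, $L$, $\sigma$ and $\kappa$, but not on $\beta$, $\epsilon$ or the radii. Define
$$z=(x,\lambda/\kappa),\qquad G(z)=\big(\nabla f(x)+\nabla c(x)\lambda,\ -\kappa c(x)\big).$$
Since $\rho/\kappa=\kappa/\beta$, equation (6) and Step 3 combine into
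$$z_{k-1}=z_k+\beta^{-1}G(z_k)-\beta^{-1}(r_k,0).\tag{7}$$
The following estimate is proved in the Appendix.

**Lemma 1 (Sum of squared steps).** For every choice of tilts, $x_k\in\mathcal S$ and $\|\lambda_k\|\le M:=(2L+1)/\sigma$ for all $k$. Moreover, $\sum_{k\ge1}\|\Delta z_k\|^2\le CP$.

The Jacobian of $G$ is
$$B=\begin{pmatrix}H&\kappa A\\-\kappa A^T&0\end{pmatrix},\qquad H=\nabla^2_{xx}\mathcal L_0(x,\lambda),\quad A=\nabla c(x).$$
It is Lipschitz on the convex set where $x\in\operatorname{conv}\mathcal S$ and $\|\lambda\|\le M$, and there $\|H\|\le L_H:=L(1+M)$. Although $B$ is not symmetric, its unstable directions can be separated with constants independent of $\epsilon$.

**Lemma 2 (An expanding cone).** Let $0<\epsilon\le\beta$ and $\gamma=\epsilon/(8(n+1)\beta)$. Suppose that (2b) fails at $(x_k,\lambda_k)$ for some $k\ge1$, and put $\Psi=I+B/\beta$ with $B=G'(z_k)$. Then there are a number $a\in(0,1-\gamma]$, a unit vector $v\in\mathbb R^n$, and a positively homogeneous, $3$-Lipschitz function $Q$ on $\mathbb R^{n+m}$ such that
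$$Q((v,0))\ge\tfrac12,\qquad Q(\Psi w)\le aQ(w)-\gamma\|w\|\quad\text{for all }w.\tag{8}$$

*Proof.* We first split the space. Write $B=\kappa S+\operatorname{diag}(H,0)$. The matrix $S$ is skew-symmetric, its kernel is $\ker A^T\times\{0\}$, and its nonzero eigenvalues have modulus at least $\sigma$. Let $\Pi_0$ be the orthogonal projector onto this kernel.

Take $\kappa\sigma\ge400L_H$. On the circle of radius $\kappa\sigma/2$ about zero, the resolvents of $\kappa S$ and $B$ have norms at most $2/(\kappa\sigma)$ and $4/(\kappa\sigma)$. By the resolvent identity, the real spectral projector $\Pi$ of $B$ for the interior of this circle satisfies
$$\|\Pi-\Pi_0\|\le4L_H/(\kappa\sigma)\le\delta:=1/100.$$

For $w\in\ker\Pi$ we have $\|\Pi_0w\|\le\delta\|w\|$. Hence $\|Bw\|\ge((1-\delta)\kappa\sigma-L_H)\|w\|\ge3\|w\|$, and so $\|\Psi w\|\ge2\|w\|$.

The matrix $B$ is self-adjoint for the indefinite form $[w,w']=w^T\operatorname{diag}(I_n,-I_m)w'$. If $w\in\operatorname{ran}\Pi$, its last $m$ components have norm at most $\delta\|w\|$. Therefore
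$$(1-2\delta^2)\|w\|^2\le[w,w]\le\|w\|^2.$$
It follows that $\operatorname{ran}\Pi$ has dimension at most $n$ and has a $[\cdot,\cdot]$-orthonormal basis of eigenvectors of $B$ with real eigenvalues.

Next we find a negative eigenvalue. For $t>0$ let $R(t)=H+tI+\kappa^2t^{-1}AA^T$. Since (2b) fails, $R(\epsilon)$ has a negative eigenvalue. On the other hand, $\nabla^2\phi_{k-1}(x_k)=H+\rho AA^T+\beta I$, so (4) gives $H\succeq-\frac54\beta I$ on $\ker A^T$. For $d=d_0+d_1$, with $d_0\in\ker A^T$ and $d_1\perp\ker A^T$, we get
$$d^TR(\tfrac32\beta)d\ge\tfrac\beta4\|d_0\|^2-2L_H\|d_0\|\|d_1\|+\Big(\frac{2\kappa^2\sigma^2}{3\beta}-L_H\Big)\|d_1\|^2\ge0.$$
By continuity, $R(t)v=0$ for some $t\in(\epsilon,\frac32\beta]$ and some unit vector $v$. The vector $e=(v,\kappa A^Tv/t)$ satisfies $Be=-te$. It thus lies in $\operatorname{ran}\Pi$, and its eigenvalue for $\Psi$ has modulus $|1-t/\beta|\le1-\epsilon/(2\beta)$.

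Divide $[1-\epsilon/(2\beta),1]$ into $n+1$ equal intervals. One of them, say $[a-2\gamma,a+2\gamma]$, contains in its interior no modulus of an eigenvalue of $\Psi$ on $\operatorname{ran}\Pi$. Decompose $w=w_1+w_2+w_3$, where $w_1$ is spanned by the basis vectors whose eigenvalues for $\Psi$ have modulus at most $a-2\gamma$, $w_2$ is spanned by the other basis vectors, and $w_3\in\ker\Pi$. Put $|w_i|=[w_i,w_i]^{1/2}$ for $i=1,2$, put $|w_3|=\|w_3\|$, and define
$$Q(w)=|w_1|-|w_2|-|w_3|.$$

We have $\frac12\|w\|\le\sum_i|w_i|\le(\sqrt2+1)(1+\delta)\|w\|\le3\|w\|$. Hence $Q$ is $3$-Lipschitz, and
$$Q(\Psi w)\le(a-2\gamma)|w_1|-(a+2\gamma)(|w_2|+|w_3|)\le aQ(w)-\gamma\|w\|.$$
Finally, $e=e_1$, $\|e\|\ge1$ and $\|e-(v,0)\|\le\delta\|e\|$. Thus $Q((v,0))\ge(\sqrt{1-2\delta^2}-3\delta)\|e\|\ge\frac12$. ∎

**Lemma 3 (Escape from a ball).** There are constants $\theta_1\in(0,\frac14]$ and $C_1\ge1$ with the following property. Let the tilts be random, $0<\epsilon\le\beta$, $k\ge1$ and $0<\nu_{k+1}\le\theta_1\epsilon$. Put $\tau=\lceil C_1\beta\ell_{k+1}/\epsilon\rceil$. If (2b) fails at $(x_k,\lambda_k)$, then, conditionally on $\xi_1,\dots,\xi_k$,
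$$\Pr\Big(\max_{1\le j\le\tau}\|z_{k+j}-z_k\|>\theta_1\epsilon\Big)\ge\tfrac12.$$

*Proof.* Write $\nu=\nu_{k+1}$, use the notation of Lemma 2, and condition also on $\xi_{k+2},\dots,\xi_{k+\tau}$. Call a value of $\xi_{k+1}$ *bad* if the next $\tau$ iterates stay within distance $\theta_1\epsilon$ of $z_k$.

Suppose that $\xi$ and $\xi'$ are bad and that $\xi-\xi'=tv$ with $t>0$. Let $w_j=z_{k+j}-z'_{k+j}$, for $1\le j\le\tau$, be the difference between the two runs, and set $w_0=\beta^{-1}t(v,0)$. Subtract the two copies of (7). By (6) and the Lipschitz continuity of $G'$,
$$\|w_{j-1}-\Psi w_j\|\le\frac{C\theta_1\epsilon}\beta\|w_j\|+\frac{2\nu^2}\beta\le\frac\gamma3\|w_j\|+\frac{2\nu^2}\beta,\qquad1\le j\le\tau,$$
provided that $\theta_1$ is small. Now (8) gives $Q(w_{j-1})\le aQ(w_j)+6\nu^2/\beta$. We iterate this inequality, using $Q(w_0)\ge t/(2\beta)$ and $Q(w_\tau)\le6$, to obtain
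$$t\le12e^{-\gamma\tau}+12\nu^2/\gamma\le12\nu^{C_1/(8(n+1))}+96(n+1)\theta_1\nu.$$
Since $\nu\le\frac14$, the right-hand side is at most $\nu/n$ when $C_1$ is large and $\theta_1$ is small.

Thus each line parallel to $v$ meets the bad set in a set of length at most $\nu/n$. The volumes $\omega_n$ of the unit balls satisfy $\omega_n\ge2\omega_{n-1}/n$, as one sees by inscribing a double cone. By Fubini's theorem, the bad set has probability at most $\omega_{n-1}/(n\omega_n)\le\frac12$. ∎

The radius $\theta_1\epsilon$ does not depend on the size of the tilt. This is what produces the sharp power of $\ell_k$ in the next result.

**Theorem 1 (Second-order complexity).** Suppose that Assumptions 1 and 2 hold and that the tilts are random. Let $0<\epsilon\le\beta$, and let $k_0\ge1$ satisfy $\nu_{k_0}\le\theta_1\epsilon$. Let $T$ be the first $k\ge k_0$ for which $(x_k,\lambda_k)$ is $\epsilon$-2o. Then
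$$\mathbb E\sum_{k_0<k\le T}\ell_k^{-2}\le CP\beta^2\epsilon^{-4}.\tag{9}$$
In particular, if $\nu_1\le\theta_1\epsilon$, then $\mathbb E\,\Gamma(\widetilde T_\epsilon)\le C_2P\beta^2\epsilon^{-4}$ for a constant $C_2$.

*Proof.* Define $\tau_i=\lceil C_1\beta\ell_{k_i+1}/\epsilon\rceil$ and $k_{i+1}=k_i+\tau_i$. Stop the recursion if $\nu_{k_i+1}=0$, since all later weights then vanish. Put $Z_i=\sum_{k=k_i}^{k_{i+1}}\|\Delta z_k\|^2$. Each step occurs in at most two of these sums, so $\sum_iZ_i\le CP$ by Lemma 1.

Suppose that $T>k_i$. If (2a) fails at iteration $k_i$, then $\|G(z_{k_i})\|>\epsilon$. Since $\|r_{k_i}\|\le\epsilon/2$, equation (7) gives $Z_i\ge\epsilon^2/4$. Otherwise (2b) fails. Lemma 3 and the Cauchy–Schwarz inequality then give $Z_i\ge\theta_1^2\epsilon^2/\tau_i$ with conditional probability at least $\frac12$. Taking expectations, we obtain
$$\sum_i\frac{\Pr(T>k_i)}{\tau_i}\le CP\epsilon^{-2}.$$

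The sequence $\ell_k$ is nondecreasing and $\tau_i\le2C_1\beta\ell_{k_i+1}/\epsilon$. Hence
$$\sum_{k_i<k\le k_{i+1}}\ell_k^{-2}\le\frac{\tau_i}{\ell_{k_i+1}^2}\le\frac{4C_1^2\beta^2}{\epsilon^2\tau_i}.$$
This block contributes to (9) only if $T>k_i$, and (9) follows. For the last claim, take $k_0=1$ and note that $\widetilde T_\epsilon\le T$ and $\ell_1^{-2}\le1\le P\beta^2\epsilon^{-4}$. ∎

## 4 Lower bounds for Proximal AL

In both examples $x=(p,w)$, with $p=(u,y)$, $y\in\mathbb R^3$ and $w\in\mathbb R$. The constraint is $c(x)=w$, and $f$ depends only on $p$. The subproblem therefore separates. Also, (2b) fails for every multiplier as soon as $\partial^2f/\partial y_i^2<-\epsilon$ for some $i$.

The variable $u$ rotates slowly and controls the three curvatures in $y$. They are proportional, or nearly so, to
$$A_i(t)=2+8\cos(t+2\pi i/3),\qquad i=1,2,3.$$
Each $A_i$ has mean $2$, while $\min_iA_i(t)\le-2$ for every $t$. So every coordinate is stable on average, although one is always unstable. Constants in this section are absolute.

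**Exact subproblem solutions.** The first example is explicit.

**Theorem 2 (Failure of random initialization).** There is $\theta>0$ with the following property. For every $\beta>0$ and every bounded set $X\subset\mathbb R^6$, there is a $C^\infty$ problem with one linear constraint that satisfies Assumption 1 and has strongly convex subproblems. For all $\rho>0$, $x_0\in X$ and $\lambda_0\in\mathbb R$, Algorithm 1 with $\nu_k\equiv0$ generates on this problem a bounded sequence whose limit points are all strict saddles. Moreover, $\widetilde T_\epsilon=\infty$ for every $\epsilon\le\theta\beta$.

*Proof.* The last coordinate obeys $w_{k-1}=w_k+\lambda_k/\beta$ and $\lambda_{k-1}=\lambda_k-\rho w_k$. Each iteration therefore divides $\beta w^2+\lambda^2/\rho$ by $1+\rho/\beta$, and $(w_k,\lambda_k)\to0$. It remains to construct $f(p)$.

Let $\delta=1/100$, and choose a smooth $2\pi$-periodic function $\chi$ with $\chi(s)=e^{\delta s}(1+s^2)$ on $[-1,1]$. For $u\in\mathbb R^2$ with polar angle $t$ and $\|u\|>1$, put
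$$\tau=\frac1{\|u\|-1},\qquad F(u)=e^{-\delta\tau}\chi(\tau-t).$$
Extended by zero to the unit disk, $F$ is $C^\infty$. The functions $a_i(u)=2+8\|u\|\cos(t+2\pi i/3)$ are affine in $u$.

Let $g$ be smooth, compactly supported, and equal to $F(u)+\frac12\sum_ia_i(u)y_i^2$ on the ball $\|p\|\le2$. Let $\Omega$ be smooth, convex, coercive, and zero on that ball. Choose $\theta\le1/100$ with $\theta\|\nabla^2g\|\le\frac12$ everywhere, and set
$$f=\theta\beta g+\Omega.$$
Assumption 1 holds with suitable constants, and $\nabla^2f\succeq-\frac\beta2I$.

Put $b_i(t)=\frac8\delta e^{\delta t}(2+\sin(t+2\pi i/3))$. Let $\mathcal U$ be the open set of points that have a determination $t>t_*$ of the polar angle for which
$$|s|<\delta^2,\quad\text{where }s=\tau-t,\qquad\text{and}\qquad|y_i|<e^{-b_i(t)},\quad i=1,2,3.$$
We show that $\mathcal U$ is invariant when $t_*$ is large. The order symbols below refer to $t\to\infty$ and are uniform on $\mathcal U$.

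Let $p\in\mathcal U$ have successor $p^+$. Strong convexity gives $\|p^+-p\|\le2\theta\|\nabla g(p)\|=\mathcal O(t^2e^{-\delta t})$. Between $u$ and $u^+$ we have $F=e^{-\delta t}(1+s^2)$ and $\nabla^2F=\mathcal O(t^4e^{-\delta t})$. The equation $p^+=p-\theta\nabla g(p^+)$ thus yields
$$u^+=u-\theta\nabla F(u)+\mathcal O(t^6e^{-2\delta t}),\qquad y_i^+=\frac{y_i}{1+\theta a_i(u^+)}.$$
With $h=\theta e^{-\delta t}$, the first relation reads, in the coordinates $(t,\tau)$,
$$t^+-t=h\big(\delta(1+s^2)+2s+o(1)\big),\qquad\tau^+-\tau=h\big(-2\tau^4s+o(1)\big).\tag{10}$$
For large $t_*$ it follows that
$$|s^+|\le(1-2h\tau^4)\delta^2+\mathcal O(h)<\delta^2,\qquad\Big|\frac{t^+-t}{\delta h}-1\Big|\le3\delta.$$

Write $t_i=t+2\pi i/3$. Since $b_i'(t)=\frac8\delta e^{\delta t}(\cos t_i+\delta(2+\sin t_i))$ and $b_i''=\mathcal O(e^{\delta t})$, we get
$$b_i(t^+)-b_i(t)\le\theta(8\cos t_i+\tfrac12)+o(1).$$
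Also $a_i(u^+)=A_i(t)+o(1)$ and $|A_i|\le10$. The inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, gives
$$\ln(1+\theta a_i(u^+))\ge\theta(8\cos t_i+1)-o(1).$$
Hence $|y_i^+|<e^{-b_i(t^+)}$, and $p^+\in\mathcal U$.

Along a run in $\mathcal U$ we have $t^+-t\ge\frac12\delta\theta e^{-\delta t}$, so $t\to\infty$. All limit points therefore satisfy $\|u\|=1$ and $y=0$, and $\nabla f$ vanishes there. At every iterate and every limit point, some $\partial^2f/\partial y_i^2=\theta\beta a_i(u)$ is at most $-2\theta\beta$.

Finally, fix $p_*\in\mathcal U$ and replace $f(p)$ by $R^2f(p_*+p/R)$. This conjugates the iteration and preserves Hessians. For large $R$, the new invariant set contains the projection of $X$. ∎

**Subproblems with tilts.** To withstand the largest possible tilts, the rotation must slow down as gradually as Lemma 1 permits. We obtain this by interpolation, using two classical results.

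*Assouad's embedding* [2]. There are an integer $D$, a constant $C_W$ and a map $W:[0,1]\to\mathbb R^D$, with $W(0)=0$, such that
$$|v-v'|^{1/3}\le\|W(v)-W(v')\|\le C_W|v-v'|^{1/3}.$$

*Whitney's extension theorem* [20, Chapter VI, Theorem 4]. Let quadratic polynomials $q_k$ be attached to distinct points $\bar u_k$. Suppose that, for $i=0,1,2$ and all $j,k$,
$$\|\nabla^iq_k(\bar u_k)\|\le Kh^{3-i},\qquad\|\nabla^i(q_j-q_k)(\bar u_k)\|\le K\|\bar u_j-\bar u_k\|^{3-i}.$$
Then some $C^2$ function $F$ has Taylor polynomial $q_k$ at each $\bar u_k$, satisfies $\|\nabla^iF\|\le CKh^{3-i}$ for $i\le2$, and has a $CK$-Lipschitz Hessian. Here $C$ depends only on the dimension. This form follows from the cited one by extending the data continuously to the closure and rescaling to $h=1$.

**Lemma 4 (Rotation at a prescribed speed).** There is $\theta_2\in(0,\frac12]$ with the following property. Let $P\ge1$, and let positive numbers $s_k$ satisfy
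$$s_0\le\theta_2,\qquad0\le s_{k-1}-s_k\le\tfrac12s_k^2,\qquad\sum_{k\ge1}s_k^2\le\theta_2P.\tag{11}$$
Put $t_k=s_1+\dots+s_k$. Then there are points $\bar u_k\in\mathbb R^{2+D}$, $k\ge0$, of norm at most $C$ and with first two coordinates $(\cos t_k,\sin t_k)$, and a function $F$, such that for $k\ge1$
$$\nabla F(\bar u_k)=\bar u_{k-1}-\bar u_k,\qquad\nabla^2F(\bar u_k)=s_kI,\qquad\|\bar u_k-\bar u_{k-1}\|\le Cs_k.$$
Moreover, $F$, $\nabla F$ and $\nabla^2F$ are bounded by $P/4$, and $\nabla^2F$ is $CP$-Lipschitz.

*Proof.* By (11), $s_k\le s_j\le s_ke^{(t_k-t_j)/2}$ for $j\le k$. In particular $t_k\to\infty$. Let $s(t)=s_k$ on $(t_{k-1},t_k]$ and $s(t)=0$ for $t\le0$. Then $s(t)\le2s_k$ for $t\ge t_k-1$, and $s(t)\ge s_k/3$ on $(t_k,t_k+1]$.

Define $V(t)=P^{-1}\int_t^\infty s\in[0,1]$. Let $\zeta$ be the convolution of $W\circ V$ with a smooth probability density supported in $[-\delta,\delta]$, where $\delta\le1$ is fixed so that $2C_W(6\delta)^{1/3}\le\frac12$. Then $\zeta$, $\zeta'$ and $\zeta''$ are bounded by a constant, and
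$$\|\zeta(t_k)-W(V(t_k))\|\le C_W(2\delta s_k/P)^{1/3}.\tag{12}$$
Set
$$\bar u_k=(\cos t_k,\sin t_k,\zeta(t_k)),\qquad g_k=\bar u_{k-1}-\bar u_k,\qquad F_k=\sum_{j>k}\|g_j\|^2.$$
We have $\|g_k\|\le Cs_k$. Taylor expansion about $t_{k-1}$, together with (11), gives $\|g_k-g_{k-1}\|\le Cs_k^2$ for $k\ge2$.

For $1\le j<k$ and $d=\|\bar u_j-\bar u_k\|$, we claim that
$$s_j\le CPd,\qquad\|g_j-g_k\|\le CPd^2,\qquad|F_k-F_j-g_j^T(\bar u_k-\bar u_j)|\le CPd^3.\tag{13}$$

Suppose first that $t_k-t_j\le1$. The first two coordinates show that $t_k-t_j\le2d$. Hence $s_j\le2s_{j+1}\le4d$, and $\|g_i-g_j\|\le C(t_k-t_j)^2\le Cd^2$ for $j<i\le k$. The last expression in (13) equals $|\sum_{j<i\le k}(g_j-g_i)^Tg_i|$, which is at most $Cd^3$.

Suppose next that $t_k-t_j>1$. Then $v:=V(t_j)-V(t_k)\ge s_j/(3P)$, and (12) gives
$$d\ge v^{1/3}-2C_W(6\delta v)^{1/3}\ge\tfrac12v^{1/3}.$$
Each of $s_j$, $\|g_j\|$, $\|g_k\|$ and $F_j-F_k$ is at most $CPv\le CPd^3$. Since $d\le C$, the claim follows in this case too.

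For $k\ge1$, let $q_k$ have value $F_k$, gradient $g_k$ and Hessian $s_kI$ at $\bar u_k$. By (13), these points are distinct, and Whitney's compatibility conditions hold with $K=CP$ for both orders of each pair. By (11), the size conditions hold with $h=\theta_2^{1/3}$. The extension and its first two derivatives are then bounded by $CP\theta_2^{1/3}$, which is at most $P/4$ for small $\theta_2$. ∎

**Theorem 3 (Matching lower bound).** There is $\theta_0>0$ with the following property. Let $0<\beta\le1$, $P\in\{1,1/\beta\}$ and $N\in\mathbb N\cup\{\infty\}$. Suppose that the radii are nonincreasing and that
$$0<\epsilon\le\theta_0\beta,\qquad\nu_1\le\epsilon^5,\qquad\Gamma(N)\le\theta_0P\beta^2\epsilon^{-4}.$$
Then there are a problem with one linear constraint and a feasible point $\bar x_0$ for which the following hold. The dimension and the constants in Assumption 1 are absolute. For all $\rho>0$, all $\lambda_0$, all $x_0$ with $\|x_0-\bar x_0\|\le\epsilon^4$, and all tilts with $\|\xi_k\|\le\nu_k$, no iterate $x_k$ with $k\le N$ is $\epsilon$-2o in the following runs:

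(i) If $P=1$, every run satisfying (4). In this case the subproblems are strongly convex.

(ii) If $P=1/\beta$, the run in which $x_{k+1}$ is the local minimizer of $\phi_k$ nearest to $x_k$. For $k<N$ this point exists and satisfies (4).

If $N=\infty$, no limit point of these runs is $\epsilon$-2o either.

*Proof.* We decrease $\theta_0$ finitely many times below. This makes both $\epsilon$ and $\epsilon/\beta$ small. We may assume that $\nu_k=0$, and so $\ell_k=\infty$, for $k>N$.

*Step 1: the speed.* Define
$$q=\lceil1/\epsilon\rceil,\qquad\mu=\frac{64\epsilon}{\beta q},\qquad\Lambda_0=5\ln\frac1\epsilon,$$
$$\Lambda_k=\min\{\Lambda_{k-1}+\mu/4,\ \ell_k\},\qquad s_k=\mu/\Lambda_k.$$
Then $32\epsilon^2\le\beta\mu\le64\epsilon^2$ and $s_0\le64\theta_0^2\beta$. The sequence $\Lambda_k$ is nondecreasing, and $0\le1/s_k-1/s_{k-1}\le\frac14$. This gives the middle condition of (11).

For each $k\ge1$, either $s_k=\mu/\ell_k$, or $s_{k-1}-s_k=s_{k-1}s_k/4\ge s_k^2/4$. Therefore
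$$\sum_{k\ge1}s_k^2\le\mu^2\Gamma(N)+4s_0\le64^2\theta_0P+4s_0\le\theta_2P.$$
Let $t_k$, $\bar u_k$ and $F$ be given by Lemma 4.

*Step 2: the problem.* Let $(r,t)$ be polar coordinates for the first two components of $u$. Put $a_i(u)=\epsilon A_i(qt)\chi_0(r)$, where $\chi_0$ is smooth, supported in $(\frac14,2)$, and equal to one on $[\frac12,\frac32]$. Let $\chi_1$ be smooth and compactly supported, with $\chi_1(s)=s^2/2$ on $[-1,1]$. With a constant $R\ge\sup_k\|\bar u_k\|+2$, define
$$f(p)=\beta F(u)+\sum_{i=1}^3a_i(u)\,\epsilon^2\chi_1(y_i/\epsilon)+(\|p\|-R)_+^3.\tag{14}$$

The derivatives of order $j\le3$ of the middle term are $\mathcal O(\epsilon^{3-j})$. Since $\beta P\le1$, the Hessian of $f$ has an absolute Lipschitz constant $L_0\ge1$. The sum of the first two terms is at most $\frac12$ in absolute value. Assumption 1 therefore holds with $\rho_0=\sigma=1$, $\alpha=3$ and an absolute $L$.

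Put $\bar p_k=(\bar u_k,0)$ and $\bar x_0=(\bar p_0,0)$. For $k\ge1$,
$$\nabla f(\bar p_k)+\beta(\bar p_k-\bar p_{k-1})=0,\qquad\nabla^2f(\bar p_k)=\operatorname{diag}\big(\beta s_kI,\ a_1(\bar u_k),a_2(\bar u_k),a_3(\bar u_k)\big).\tag{15}$$
Hence $\nabla^2f\succeq-\frac\beta2I$ on the ball $\mathcal B_k$ of radius $\beta/(4L_0)$ about $\bar p_k$. If $P=1$, this inequality holds everywhere by (14).

*Step 3: the envelopes.* Put $b_i(t)=\frac58+\frac18\sin(qt+2\pi i/3)\in[\frac12,\frac34]$ and
$$E_k=\frac{\beta s_k}{64L_0},\qquad Y_{i,k}=\exp(-\Lambda_kb_i(t_k)).$$
We have $E_k\le\epsilon^2$, $\beta s_k\ge32\epsilon^2/\Lambda_k$ and $\nu_k\le e^{-\Lambda_k}$. Moreover, $\Lambda_ke^{-\Lambda_k/2}\le5\epsilon^{5/2}\ln(1/\epsilon)$ and $e^{-\Lambda_k/4}\le\epsilon^{5/4}$. For small $\epsilon$, these bounds imply
$$\sum_iY_{i,k}\le\tfrac14E_k,\qquad2\nu_k\le\tfrac14\beta s_kE_k,\qquad2\nu_k\le\epsilon Y_{i,k},\tag{16}$$
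the first for $k\ge0$ and the others for $k\ge1$.

By Taylor's formula and the definition of $\Lambda_k$,
$$\ln\frac{Y_{i,k-1}}{Y_{i,k}}\le\mu\Big(b_i'(t_k)+\frac{q^2s_k}{16}+\frac14\Big)=\frac\epsilon\beta\Big(A_i(qt_k)-2+4qs_k+\frac{16}q\Big).$$
Here $qs_k\le64\epsilon/\beta$ and $1/q\le\epsilon$. Exponentiating, with $\epsilon/\beta$ small, we obtain
$$\beta Y_{i,k-1}\le\big(\beta+a_i(\bar u_k)-\tfrac32\epsilon\big)Y_{i,k}.\tag{17}$$

*Step 4: induction.* We prove that
$$\|u_k-\bar u_k\|\le E_k,\qquad|y_{i,k}|\le Y_{i,k},\quad i=1,2,3.\tag{18}$$
This holds for $k=0$ because $\epsilon^4\le\epsilon^{15/4}\le Y_{i,0}\le E_0$. Assume it for $k-1$. By (11), $E_{k-1}\le(1+s_k/2)E_k\le\frac54E_k$. With (16), this gives
$$\beta\|p_{k-1}-\bar p_{k-1}\|+2\nu_k\le2\beta E_k.\tag{19}$$

We first show that $\|p_k-\bar p_k\|\le4E_k$. In case (i), subtract (15) from the $p$-part of (6). The bound follows from (19), because $p\mapsto\nabla f(p)+\beta p$ is strongly monotone with modulus $\beta/2$.

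In case (ii), the $p$-part of $\phi_{k-1}$ is strongly convex on $\mathcal B_k$ with modulus $\beta/2$. By (15) and (19), its gradient at the center has norm at most $2\beta E_k$. Its minimizer over $\mathcal B_k$ is thus within $4E_k$ of the center. Also $\|p_{k-1}-\bar p_k\|\le2E_k+Cs_k$. Both distances are less than a quarter of the radius. This minimizer is therefore interior, has a value no larger than that at $p_{k-1}$, and is nearer to $p_{k-1}$ than any other local minimizer. Together with the unique minimizer in $w$, it gives the point described in (ii), and (4) holds.

Now expand the $u$-part of (6) about $\bar p_k$. By (15) and (16),
$$\beta(1+s_k)\|u_k-\bar u_k\|\le\beta E_{k-1}+\tfrac{L_0}2(4E_k)^2+2\nu_k\le\beta E_k\big(1+\tfrac{s_k}2+\tfrac{s_k}8+\tfrac{s_k}4\big).$$
This proves the first bound in (18).

Since $|y_{i,k}|\le4E_k\le\epsilon$, we have $\partial f/\partial y_i=a_i(u_k)y_{i,k}$ at $p_k$. Since $\|\nabla a_i\|\le C$, we also have $|a_i(u_k)-a_i(\bar u_k)|\le\epsilon/2$. The $y_i$-part of (6), combined with (16) and (17), yields
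$$\big(\beta+a_i(\bar u_k)-\tfrac\epsilon2\big)|y_{i,k}|\le\beta Y_{i,k-1}+2\nu_k\le\big(\beta+a_i(\bar u_k)-\tfrac\epsilon2\big)Y_{i,k}.$$
The common factor is positive, so the induction is complete.

At every iterate, $\min_i\partial^2f/\partial y_i^2=\min_ia_i(u_k)\le-\frac32\epsilon$. Thus (2b) fails there, and by continuity it fails at every limit point. ∎

**Remark 1.** (i) The starting pairs in Theorem 3 satisfy the conditions of Assumption 2 when $|\lambda_0|\le1$ and $\rho\epsilon^8\le1$.

(ii) With zero tilts and a feasible start, these runs meet the stationarity, decrease and second-order conditions that [22] imposes on the subproblems, all with zero error. So the hypothesis $\eta\ge1$ in [22, Corollary 1] cannot be dropped.

## 5 Determining the radii

We now combine the bounds, first for fixed parameters and then for parameters that depend on $\epsilon$.

**Corollary 1 (Sharp threshold).** Fix $\beta\in(0,1]$ and nonincreasing radii with $\sum_k\nu_k^2\le\beta^2/16$. Let the tilts be random.

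(i) If $\Gamma(\infty)=\infty$, then under Assumptions 1 and 2, and for every local solver, some limit point of $\{x_k\}$ is almost surely a second-order point.

(ii) If $\Gamma(\infty)<\infty$, there are a problem satisfying Assumption 1 and an open set of starting points from which, with positive probability, no limit point is a second-order point. This holds with a global solver and for every $\rho>0$.

*Proof.* For (i), apply Theorem 1 with $\epsilon=\beta/j$ and a sufficiently large $k_0\ge j$. Since the series diverges, (9) forces $T<\infty$ almost surely. Doing this for all $j$ gives a subsequence of $\epsilon$-2o pairs with $\epsilon\to0$. By Lemma 1 it has a limit point. The null space of $\nabla c(x)^T$ varies continuously on $\mathcal S$ by Assumption 1(iii), so the limit satisfies (2a) and (2b) with $\epsilon=0$.

For (ii), choose $\epsilon\le\theta_0\beta$ with $\Gamma(\infty)\le\theta_0\beta^2\epsilon^{-4}$. Apply Theorem 3 with $P=1$, $N=\infty$ and the smaller radii $\nu_k'=\min\{\nu_k,\epsilon^5\}$. Only finitely many radii change. The event that $\|\xi_k\|\le\nu_k'$ for all $k$ therefore has positive probability. ∎

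**Corollary 2 (Exact complexity).** Let $0\le\eta<1$ and $\beta=\epsilon^\eta/2$, and let the tilts be random. Consider all problems and starting pairs satisfying Assumptions 1 and 2, with fixed constants and a fixed bound on the dimension that admit the problems of Theorem 3. Then $N_\epsilon$ has the orders shown in Table 1 as $\epsilon\to0$.

*Proof.* For small $\epsilon$, each sequence in the table satisfies the conditions on the radii in Assumption 2 and Theorems 1 and 3, and $\epsilon\le\theta_0\beta$. Put $J=P\beta^2\epsilon^{-4}$. This is of order $\epsilon^{\eta-4}$ for local solvers and $\epsilon^{2\eta-4}$ for global solvers.

If $\Gamma(N)\ge2C_2J$, Theorem 1 and Markov's inequality give $N_\epsilon\le N$. If $N$ is finite and $\Gamma(N)\le\theta_0J$, Theorem 3 gives $N_\epsilon>N$.

For $N\ge1/\epsilon$, the first three rows of the table have, respectively,
$$\Gamma(N)=\Theta(N/\ln^2N),\qquad\Gamma(N)=\Theta(N^{1-2a}),\qquad\Gamma(N)=\Theta(\ln N).$$
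Inverting these relations gives the stated orders. In the last row, $\Gamma(\infty)$ is bounded independently of $\epsilon$, while $J\to\infty$. ∎

## 6 Conclusion

The second-order guarantee of [22] does not extend to $\eta<1$, even with exact subproblem solutions and a random starting point. Under Assumptions 1 and 2, random tilts restore an almost sure guarantee precisely when $\sum_k\ln^{-2}(1/\nu_k)$ diverges. For radii at most $\epsilon^5$, the same series gives the exact order of the weighted outer iteration count.

Three questions remain. The lower bound does not cover larger radii, which might remove the logarithms in Table 1. The problems of Theorem 3 have only Lipschitz Hessians, so the threshold may be different for $C^\infty$ problems. Finally, both examples use the symmetries $y_i\mapsto-y_i$, and we do not know whether trapping can persist under generic perturbations of $f$.

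## Appendix: Proof of an elementary result

**Proof of Lemma 1.** Write $V_k=\mathcal L_\rho(x_k,\lambda_k)$ and $X_k=\sum_{j=1}^k\|\Delta x_j\|^2$. Take $\kappa^2\ge\rho_0+M^2$. Since $\rho\ge\kappa^2$, completing the square gives
$$\mathcal L_\rho(x,\lambda)\ge f(x)+\tfrac{\rho_0}2\|c(x)\|^2-\tfrac12\qquad\text{whenever }\|\lambda\|\le M.\tag{20}$$
In particular $x_0\in\mathcal S$. The decrease condition in (4), Young's inequality and Step 3 give, for $j\ge1$,
$$\mathcal L_\rho(x_j,\lambda_{j-1})\le V_{j-1}-\tfrac\beta4\|\Delta x_j\|^2+\nu_j^2/\beta,\qquad V_j=\mathcal L_\rho(x_j,\lambda_{j-1})+\|\Delta\lambda_j\|^2/\rho.\tag{21}$$

Suppose that $x_0,\dots,x_k\in\mathcal S$. By (6) and Assumption 1, $\|\lambda_j\|\le M$ for $j\le k$. Subtracting consecutive instances of (6), we find for $2\le j\le k$ that
$$\sigma\|\Delta\lambda_j\|\le(L+LM+1)\|\Delta x_j\|+\|\Delta x_{j-1}\|+4\nu_{j-1}.$$
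Together with $\|\Delta\lambda_1\|\le2M$, this yields
$$\sum_{j=1}^k\|\Delta\lambda_j\|^2\le C_3(1+X_k),\tag{22}$$
where $C_3$ depends only on $L$ and $\sigma$. Take $\kappa^2\ge8C_3$, so that $C_3/\rho\le\beta/8$. Summing (21), we obtain
$$V_k\le V_0-\tfrac\beta8X_k+\tfrac\beta8+\beta^{-1}\sum_{j\le k}\nu_j^2.\tag{23}$$
One more use of (21) gives $\mathcal L_\rho(x_{k+1},\lambda_k)\le V_0+\frac3{16}\beta\le\alpha-\frac12$. By (20), $x_{k+1}\in\mathcal S$, which completes the induction.

Since $V_k\ge\alpha-L-\frac12$, inequality (23) gives $X_k\le C/\beta$. With (22), this proves the lemma for local solvers.

For a global solver, $\phi_0(x_1)\le\phi_0(x_k)$. For every $k\ge1$,
$$\phi_0(x_k)-V_k=\rho^{-1}(\lambda_0-\lambda_k)^T\Delta\lambda_k+\tfrac\beta2\|x_k-x_0\|^2-\xi_1^T(x_k-x_0),$$
and this is at most $C\beta$ in absolute value. Hence $V_1-V_k\le C\beta$. Summing (21) from $j=2$, and using (22) and $\|\Delta x_1\|\le L$, gives $\frac\beta8X_k\le V_1-V_k+C\beta$. Thus $X_k\le C$, and (22) finishes the proof. ∎
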